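\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\title{Path lengths and acceptance degree in\\ geometric preference-based systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place $N$ nodes at random on a torus, make each pair acceptable with probability $p$, and let every node seek a fixed number $b\geq3$ of mates, the closer the better. We determine how the graph distance between two typical nodes of the stable configuration depends on $p$. Assume that $pN\to\infty$ and $p\leq(\log N)^{-A}$ for a large constant $A$. If $p=N^{-\gamma+o(1)}$, the distance divided by $\log_{b-1}N$ converges in probability to $\sup_{j\in\mathbb N}2^j(1-j\gamma/2)$. This limit is the same in all dimensions, has infinitely many break points, and is infinite for $\gamma=0$. In this range, typical distances are therefore logarithmic if and only if $p$ is polynomially small. The proof uses no mean-field assumption. It rests on a product formula for the probability that a small graph belongs to the stable configuration, valid at all length scales.
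\end{abstract}

\tableofcontents

\section{Introduction}

An overlay network in which every peer tries to work with the closest peers it knows is a matching problem with acyclic preferences. Such a problem has a unique stable configuration. When each peer may have several mates, this configuration is a graph, and its path lengths tell how fast messages can spread. Gai \emph{et al.}~\cite{gai} observed on measured latencies that it looks like a small world.

Mathieu, Postelnicu and Reynier~\cite{mpr} proposed a model for this observation: random points on a torus, with an Erd\H{o}s--R\'enyi graph of acceptable pairs. Under mean-field assumptions, they found that the rank of a mate follows a power law. From this and from simulations they concluded that the stable configuration is a small world, similar to Kleinberg's grids~\cite{kleinberg}. They also suggested that its path lengths and clustering could reveal the dimension of the underlying space.

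Their limit keeps the acceptance degree $d$ constant. But $d$ is a design parameter, and a peer that knows more candidates finds closer mates. This raises two questions:
\begin{itemize}
\item \emph{What does a larger choice cost in path length?} Closer mates make the configuration more local, so paths should get longer as $d$ grows.
\item \emph{Does this cost depend on the geometry?} If it does, path lengths can be used to estimate a dimension.
\end{itemize}

When all pairs are acceptable, the model is the finite version of the stable multi-matching of a Poisson process. The published results that we know for it concern edge lengths~\cite{hpps} and the existence of an infinite component~\cite{dhh,dhp}. Exact distributions have been obtained when the geometry disappears, for independent marks~\cite{ads} or in the limit of high dimension~\cite{hmp}. Graph distances are much better understood in long-range percolation on $\mathbb Z^n$, where two points at distance $x$ are linked \emph{independently} with probability about $\beta x^{-s}$. For fixed $\beta$ they are polylogarithmic if $n<s<2n$~\cite{biskup,bl} and polynomial if $s=2n$~\cite{ds,baumler}. For $n<s<2n$, Biskup and Krieger~\cite{bk} showed that a dyadic structure becomes visible in the distances for large $\beta$. This is the closest precedent that we know for the break points found below.

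\subsection{Contribution}

We answer both questions for a fixed quota $b\geq3$, when $d=pN\to\infty$ and $p\leq(\log N)^{-A}$. If $p=N^{-\gamma+o(1)}$, the typical distance divided by $\log_{b-1}N$ tends to
\begin{equation}\label{eq:f}
f(\gamma)=\sup_{j=0,1,2,\dots}2^j\Bigl(1-\frac{j\gamma}2\Bigr)
\end{equation}
in every dimension (Theorem~\ref{th:dist}). This proves the logarithmic distances expected in~\cite{mpr} when $p$ is polynomially small, and disproves them in the rest of our range.

The main obstacle is that stable edges are dependent. We prove that any small graph belongs to the stable configuration with a probability given by an explicit product, up to a factor $1+o(1)$ (Theorem~\ref{th:product}). It matters that the error is relative, because shortest paths use the longest and rarest edges.

We then adapt two ideas from long-range percolation: Biskup's binary hierarchies~\cite{biskup}, and the splitting of a path at its longest edge~\cite{trapman,bl}. Here long edges tend to share their endpoints, and no disjoint-occurrence inequality is available, so both arguments have to be expressed as subgraph counts.

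\subsection{Roadmap}

Section~\ref{sec:model} defines the model. Section~\ref{sec:generic} states the product formula and applies it to paths. Section~\ref{sec:dist} computes the typical distance and discusses the consequences, and Section~\ref{sec:conclusion} concludes. The product formula is proved in Appendix~\ref{app}.

\section{Model and notation}\label{sec:model}

\paragraph{Preferences} The nodes $1,\dots,N$ have independent uniform positions on $\mathbb R^n/\mathbb Z^n$. The distance $\|x-y\|$ on this torus is induced by an arbitrary norm. Each pair of nodes is acceptable with probability $p$, independently of everything else. The dimension $n$, the norm and the quota $b\geq3$ are fixed. We put $d=pN$ and $\beta=1/p$.

\paragraph{Time and rank} The volume $v(r)$ of a ball of radius $r$ is Lipschitz, and up to the diameter of the torus it is strictly increasing and of order $r^n$. The \emph{rank} and the \emph{time} of a pair of points are
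\[
\rho(x,y)=Nv(\|x-y\|),\qquad \tau(x,y)=p\rho(x,y).
\]
For fixed $x$ and uniform $y$, the time $\tau(x,y)$ is uniform on $[0,d]$. We often identify a node with its position.

\paragraph{Stable configuration} Examine the pairs of nodes by increasing time (there are almost surely no ties). A node is \emph{open} while it has fewer than $b$ mates. A pair is mated if it is acceptable and both nodes are open when it is examined. The resulting graph $\mC$ is the unique stable configuration~\cite{gai}. Its graph distance is denoted $\dist$, and is infinite between different components.

\begin{ass}\label{ass}
We have $d\geq2$ and $\beta\geq(\log N)^A$, where $A=A(n,b)$ is a large enough constant.
\end{ass}

This assumption is in force throughout, and $N$ is large. The letters $c,C$ denote positive constants, and $Q$ denotes a factor of the form $(\log N)^{C}$. They may change from line to line. The exponents in the factors $Q$ do not depend on $A$, which is chosen last.

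\section{Generic formulas}\label{sec:generic}

\subsection{Fluid limit}

Let $\Phi_k(s)=e^{-s}\sum_{i<k}s^i/i!$ and $\Phi=\Phi_b$. Define $\lambda$ and $S$ by
\[
\lambda(0)=0,\qquad \lambda'(t)=\Phi(\lambda(t))=:S(t).
\]
The functions $\alpha\mapsto\Phi_k(\lambda(d\alpha))$, $1\leq k\leq b$, solve the fluid-limit system given in~\cite{mpr} for multiple matchings. Informally, a node has met a Poisson number of open acceptable partners by time $t$, with mean $\lambda(t)$.

We have $(1/S)'=-(\Phi'/\Phi)(\lambda)$, and $-\Phi'/\Phi$ increases from $0$ to $1$. Hence
\begin{equation}\label{eq:S}
\frac1{1+t}\leq S(t)\leq\frac C{1+t},\qquad \log(1+t)\leq\lambda(t)\leq C\log(1+t).
\end{equation}
We will also use $|\Phi_k'|\leq\Phi_k$ and $|\Phi''|\leq\Phi$. The \emph{level} of an edge of time $t$ is $\lambda(t)$. All levels are $O(\log N)$.

\subsection{Product formula}

Let $F$ be a graph with $|F|$ edges, whose nodes have given positions. Let $s_i$ be the largest level of an edge of $F$ at node $i$, with $s_i=0$ if $i$ is isolated. The \emph{weight} of $F$ is
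\[
W(F)=p^{|F|}\prod_i\Phi_{b+1-\deg_F(i)}(s_i).
\]
It is zero if some degree exceeds $b$, and it is multiplicative over components.

\begin{theorem}\label{th:product}
Under Assumption~\ref{ass}, let $F$ be a graph on at most $\beta^{1/6}$ given nodes. Conditionally on the positions of these nodes,
\[
\prob(F\subset\mC)=(1+o(1))\,W(F),
\]
uniformly in $F$ and in the positions.

The formula remains true if some nodes of degree less than $b$ are \emph{sealed}. Sealing $i$ at a time $t\leq d$, not smaller than the times of its edges in $F$, adds the requirement that $i$ has no other stable edge of time at most $t$. It replaces the factor of $i$ in $W(F)$ by $e^{-\lambda(t)}$.
\end{theorem}

The proof is given in Appendix~\ref{app}. Two consequences are immediate.
\begin{itemize}
\item A pair of rank $\rho\geq\beta$ is mated with probability $(1+o(1))pS(p\rho)^2$, which is of order $\beta/\rho^2$. This decays like the distance to the power $-2n$. It is the critical exponent of long-range percolation, whereas Kleinberg's exponent is $-n$.
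\item The expected number of triangles is of order $d$. Triangles whose three times are at most $1$ give the lower bound. If the longest side has time $t$, the second longest has time at least $ct$, so the weight is at most $Cp^3(1+t)^{-3}$. This gives the upper bound $Cd\int_0^\infty t(1+t)^{-3}\dd t$.
\end{itemize}

\subsection{Weights of paths}

To count subgraphs, we integrate the position of each unspecified node against $N\dd x$. We call the result a \emph{total weight}. For an edge from a given point to $x$, of level $s$, the image of the measure $p\Phi(s)N\dd x$ is $\dd s$ on $[0,\lambda(d)]$.

The first edge of a path has weight $p\Phi(s)^2$, hence total weight at most $\int_0^\infty\Phi=b$. Appending an edge of level $s'$ after an edge of level $s$ multiplies the weight by
\[
p\Phi(s')K(s,s'),\qquad\text{where } K(s,s')=\frac{\Phi_{b-1}(\max(s,s'))}{\Phi(s)}\leq1.
\]
So each further edge contributes $K(s,s')\dd s'$ to the total weight. If two paths are glued at a node where edges of levels $s\leq s'$ meet, the product of their weights is multiplied by
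\begin{equation}\label{eq:glue}
\frac{\Phi_{b-1}(s')}{\Phi(s)\Phi(s')}\in\Bigl[\frac1{1+s'},\frac1{\Phi(s)}\Bigr].
\end{equation}

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(i)] $\int_0^\infty K(s,s')\dd s'=b-1$ for all $s$.
\item[(ii)] If $s_0\geq1$ and $s\leq s_0$, then $\int_0^{s_0}K(s,s')\dd s'\geq b-1-C/s_0$.
\item[(iii)] There is a constant $s_*\geq1$ with the following property. After an edge of level $s>s_*$, the continuations by any number of edges of levels above $s_*$ contribute a factor at most $2s^{2b}$ to the total weight.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation gives $s\Phi_{b-1}(s)+\int_s^\infty\Phi_{b-1}=(b-1)\Phi(s)$. This is (i), and it shows that $\Phi_{b-1}(s)/\Phi(s)\leq(b-1)/s$. For $s\geq1$ and $h\geq0$ we also have $\Phi_{b-1}(s+h)\leq(1+h)^be^{-h}\Phi_{b-1}(s)$. These two bounds give $\int_{s_0}^\infty K(s,s')\dd s'\leq C\Phi_{b-1}(s_0)/\Phi(s_0)\leq C/s_0$, which is (ii). They also give
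\[
\int_0^\infty K(s,s')\,s'^{\,2b}\dd s'\leq\frac{b-1}s\Bigl(\frac{s^{2b+1}}{2b+1}+Cs^{2b}\Bigr)\leq\frac{s^{2b}}2
\]
for $s$ above some constant $s_*$. Iterating and summing proves (iii).
\end{proof}

\section{Typical distance}\label{sec:dist}

\subsection{Convergence theorem}

\begin{theorem}\label{th:dist}
Under Assumption~\ref{ass}, suppose that $d\to\infty$ and $p=N^{-\gamma+o(1)}$ with $0\leq\gamma\leq1$. Then
\[
\frac{\dist(1,2)}{\log_{b-1}N}\longrightarrow f(\gamma)\quad\text{in probability,}
\]
where $f$ is given by~\eqref{eq:f}. In particular, the limit is infinite if $\gamma=0$.
\end{theorem}

The unit $\log_{b-1}N$ is asymptotically the smallest possible typical distance in a graph of maximal degree $b$. So $f$ measures the price of locality. The supremum in~\eqref{eq:f} is attained at $j$ when $\frac2{j+2}\leq\gamma\leq\frac2{j+1}$. Thus $f$ is piecewise linear, with $f(2/k)=2^{k-1}/k$ (Table~\ref{tab}). Each time $\gamma$ decreases through a break point, the paths that we construct need one more length scale and twice as many local pieces.

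\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Acceptance degree $d$ & $N^{o(1)}$ & $N^{1/3}$ & $N^{1/2}$ & $N^{3/5}$ & $N^{2/3}$ & $N^{3/4}$\\
\hline
$f(\gamma)$ & $1$ & $4/3$ & $2$ & $16/5$ & $16/3$ & $16$\\
\hline
\end{tabular}
\caption{Limit of the typical distance, in units of $\log_{b-1}N$.}\label{tab}
\end{table}

\subsection{Lower bound}

\begin{prop}\label{prop:lower}
For all integers $j\geq0$ and $m\leq\log^2N$,
\[
\prob(\dist(1,2)\leq m)\leq e^{C(\log\log N)^2}\,\frac{\beta^{j/2}(b-1)^{m/2^j}}N.
\]
\end{prop}

Fix $j$ with $j\gamma<2$ and $\delta>0$. For $m\leq(1-\delta)2^j(1-j\gamma/2)\log_{b-1}N$, the right side tends to $0$. This gives the lower bound in Theorem~\ref{th:dist}, including the case $\gamma=0$.

\begin{proof}
Counting all paths would be wasteful, because two nearby nodes are joined by many of them. We erase the parts of a path that make little progress, and count what remains.

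Choose $\theta$ so that $2^\theta$ is a large power of $\log N$. The factors $Q$ below do not depend on $\theta$. Put $\ell=\log_{b-1}\beta$ and
\[
U_m=(m+1)^\theta\min_{j\geq0}\beta^{j/2}(b-1)^{m/2^j}.
\]
For $m\leq\ell$ the minimum is attained at $j=0$. For $m>\ell$ it is at least $\beta$ and is attained at some $j\geq1$. Using $j-1$ to bound $U_{m_1}$ and $U_{m_2}$, we get
\begin{equation}\label{eq:U}
\beta\,U_{m_1}U_{m_2}\leq4^{-\theta}U_m^2\qquad\text{if $m>\ell$ and $m_1+m_2<m$.}
\end{equation}

\emph{Certificates.} An edge is \emph{long} if its level exceeds $s_*$, and a \emph{run} is a path of long edges. Consider a path from $x$ to $y$ with $m\leq\log^2N$ edges. Its certificate is defined recursively.
\begin{itemize}
\item If $m\leq\ell$, keep the whole path.
\item If $m>\ell$ and $\rho(x,y)\leq U_m$, keep only the two end nodes.
\item Otherwise, the longest edge has rank at least $\rho(x,y)/Q\geq2^\theta\beta/Q$, so it is long. Keep the maximal run that contains it, and the certificates of the two remaining subpaths, which may have no edge.
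\end{itemize}
The certificate also records the numbers of edges of these subpaths. In the third case, any edge of the path adjacent to the run has level at most $s_*$. By~\eqref{eq:glue}, the weight of the certificate is then at most a constant times the product of the weights of its three parts.

Let $\mu_m$ be the measure on the torus that gives the total weight of the certificates of $m$-edge paths from the origin, according to their end point. Here $\mu_0$ is the unit mass at the origin. We claim that its mass satisfies $|\mu_m|\leq2U_m$.

\emph{Runs.} The runs between two given points that contain an edge of rank at least $T$ have total weight at most $Q\beta/T^2$. To see this, select such an edge. Its weight is at most $C\beta/T^2$ by~\eqref{eq:S}. Integrate over the displacements along all the other edges; these determine the selected one. On each side, the first further edge contributes at most $\dd s'$ on $[0,\lambda(d)]$, because $K\leq1$. The following edges contribute at most $Q$ by Lemma~\ref{lem:K}(iii).

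\emph{Induction.} For $1\leq m\leq\ell$, Lemma~\ref{lem:K}(i) gives $|\mu_m|\leq b(b-1)^{m-1}\leq2U_m$. Let $m>\ell$. With respect to $N\dd y$, the density of $\mu_m$ is at most $1$ where $\rho(0,y)\leq U_m$. Elsewhere, by the bound on runs and~\eqref{eq:U}, it is at most
\[
\frac{Q\beta}{\rho(0,y)^2}\sum_{m_1+m_2<m}|\mu_{m_1}|\,|\mu_{m_2}|\leq\frac{Q\,4^{-\theta}U_m^2}{\rho(0,y)^2}\leq\frac{U_m^2}{\rho(0,y)^2}.
\]
The image of $N\dd y$ under $\rho(0,\cdot)$ is Lebesgue measure on $[0,N]$. So each of the two regions has mass at most $U_m$, which proves the claim.

If $\dist(1,2)=m$, the certificate of a shortest path is a subgraph of $\mC$ with at most $m+1\leq\beta^{1/6}$ nodes. Theorem~\ref{th:product} gives $\prob(\dist(1,2)=m)\leq(2+o(1))U_m/N$. It remains to sum over $m$, using $\theta=O(\log\log N)$.
\end{proof}

\subsection{Upper bound}

Let $\gamma>0$, so that $Q=\beta^{o(1)}$. We grow a small tree around each of the nodes $1$ and $2$, and connect the two trees by a second moment argument.

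\subsubsection{Parameters}

Let $J=\lfloor2/\gamma\rfloor-1\geq1$, so that $1/\gamma-J/2\in[\frac12,1)$. Fix $\delta\in(0,\frac17)$ small enough that
\[
\alpha:=\frac1\gamma-\delta-\frac{J(1-\delta)}2\in(0,1-\delta],
\]
and put
\[
V_j=\beta^{\alpha+j(1-\delta)/2},\qquad T_j=\beta^\delta V_j.
\]
Then $T_J=\beta^{1/\gamma}=N^{1+o(1)}$, and for $j\geq1$,
\begin{equation}\label{eq:V}
V_j=\frac{\beta V_{j-1}^2}{T_j},\qquad\frac{\beta V_{j-1}}{T_j}=\beta^{(1-\delta)/2}.
\end{equation}
If $J\geq2$, then $\alpha\geq\frac12$, and so $T_1\geq\beta$.

Call an edge \emph{local} if its time is at most $t_0=\min(d,\log N)$. The level $s_0=\lambda(t_0)$ tends to infinity, and $\Phi(s_0)\geq1/Q$. So the gluing factor~\eqref{eq:glue} is $\beta^{o(1)}$ as soon as one of the two edges is local.

\subsubsection{The two trees}

Let $r=\lfloor\delta\log_{b-1}\beta\rfloor$. Let $\mT$ be the graph obtained by exploring the local stable edges from nodes $1$ and $2$ for $r$ generations. We compare it with two independent branching processes.

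In such a process, the levels of the edges at the root are the first $b$ points of a Poisson process of rate $1$. At a node reached by an edge of level $s$, we take the first $b-1$ points of a Poisson process conditioned to have fewer than $b$ points in $[0,s]$. In both cases, points above $s_0$ are discarded. Each child is a uniform point conditioned on the level of its edge.

At a node other than the root, the density of the set of new levels is $e^{-s'}/\Phi(s)$ if there are $b-1$ of them, where $s'$ is the largest level at that node. It is $e^{-s_0}/\Phi(s)$ if there are fewer. At the root there is no denominator. Now write $\dd s=p\Phi(s)N\dd x$ for every edge. The factors $\Phi(s)$ cancel, except at depth $r$. So the density of the pair of trees is exactly its weight, with the nodes of depth less than $r$ and degree less than $b$ sealed at time $t_0$.

The trees have $m=O(\beta^\delta)$ nodes besides the roots, and these can be labeled in $(1+o(1))N^m$ ways. By Theorem~\ref{th:product}, the law of $\mT$ is therefore within $o(1)$ of that of the branching processes, in total variation.

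A node has fewer than $b-1$ children with probability at most $\Phi_{b-1}(s_0)/\Phi(s_0)=o(1)$, whatever its level. So for every fixed $q<1$, each process dominates the Galton--Watson process with $b-1$ children with probability $q$ and none otherwise. For $q$ near $1$, the latter survives with probability near $1$, and then grows at rate $q(b-1)$.

With probability $1-o(1)$, then, $\mT$ consists of two disjoint trees, each with $\beta^{\delta+o(1)}$ nodes at depth $r$, and the pair $\{1,2\}$ has rank at least $N/\log N$. We call the nodes at depth $r$ \emph{tips}. From now on we condition on such a $\mT$, with its positions. By Theorem~\ref{th:product}, conditional counts of a graph $H$ with $O(\log N)$ nodes, attached at the tips, are computed up to $1+o(1)$ with the weight
\[
w(H)=W(\mT\cup H)/W(\mT).
\]

\subsubsection{First moment}

A \emph{block of height $0$} is a path of $\lfloor\alpha\log_{b-1}\beta\rfloor$ local edges. A \emph{block of height $j$} is a path made of two blocks of height $j-1$ joined by one edge, its \emph{bridge of height $j$}. For $j<J$, this bridge must have rank in $[T_j,2T_j]$. For $j=J$ there is no constraint. Let $X$ be the number of blocks of height $J$ in $\mC$ that go from a tip of the first tree to a tip of the second, and otherwise avoid $\mT$.

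In any such path, a bridge of height $j$ and time $t$ satisfies
\begin{equation}\label{eq:bridge}
S(t)=\beta^{1+o(1)}/T_j.
\end{equation}
For $j<J$ this follows from~\eqref{eq:S}. For $j=J$ and $\gamma<1$, the other $O(\log N)$ edges between nodes $1$ and $2$ have rank at most $N^{1-c}$, which forces the bridge to have rank $N^{1-o(1)}$. For $\gamma=1$, both sides are $\beta^{o(1)}$.

By Lemma~\ref{lem:K}(i) and (ii), the blocks of height $0$ from a given point have total weight $V_0\beta^{o(1)}$. A bridge of height $j$ has weight $\beta^{1+o(1)}/T_j^2$, and total weight $\beta^{1+o(1)}/T_j$ if $j<J$. There are boundedly many gluings, each involving a local edge. By~\eqref{eq:V}, the blocks of height $j<J$ from a given point have total weight $V_j\beta^{o(1)}$. Growing a block of height $J-1$ from a tip on each side, we obtain
\begin{equation}\label{eq:EX}
\E X=\beta^{2\delta+o(1)}\,V_{J-1}^2\,\frac\beta{T_J^2}=\beta^{\delta+o(1)}.
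\end{equation}

\subsubsection{Second moment}

The weight $w$ is multiplicative over node-disjoint paths. So disjoint pairs contribute at most $(1+o(1))(\E X)^2$ to $\E X^2$.

Fix a path $P$ of the kind counted by $X$, and consider the paths $P'$ of this kind that meet it. Cut $P'$ at its nodes in $P$, and discard the edges of $P$. We call the remaining pieces \emph{excursions}. Adding edges at an existing node can only decrease its factor in $W$. Hence $w(P\cup P')/w(P)$ is at most the product of the \emph{costs} of the excursions, where the cost is the weight without the factors of the two end nodes.

\begin{lemma}\label{lem:exc}
Fix the two end nodes of an excursion and the range of indices that it occupies in $P'$. Its cost, integrated over its interior nodes, is at most $\beta^{-\delta+o(1)}$.
\end{lemma}

\begin{proof}
Up to a factor $\beta^{o(1)}$, the cost is a product over the bridges and the stretches of local edges between them. Each stretch contributes its weight. Each bridge contributes $pS(t)^i$, where $i\in\{0,1,2\}$ is the number of its ends that are interior to the excursion.

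If there is no bridge, bound the contribution of the last edge by $Qp$ and integrate over the other edges. This gives at most $pV_0\beta^{o(1)}\leq\beta^{-\delta+o(1)}$.

Otherwise there is a unique highest bridge, of height $j$ say. Each side of it, read from the bridge outwards, is an initial part of a block of height $j-1$. We claim that a nonempty initial part of a block of height $i<J$ contributes at most $V_i\beta^{o(1)}$, once integrated over the displacements along its edges. For $i=0$ this is Lemma~\ref{lem:K}(i). For $i\geq1$ there are three cases, where we omit the factors $\beta^{o(1)}$:
\begin{itemize}
\item it stops before the bridge of height $i$, and contributes at most $V_{i-1}$;
\item it stops with that bridge, and contributes at most $V_{i-1}\,T_i\,p\,(\beta/T_i)=V_{i-1}$;
\item it goes further, and contributes at most $V_{i-1}(\beta/T_i)V_{i-1}=V_i$.
\end{itemize}
This proves the claim.

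The displacement along the highest bridge is determined by the others. This bridge contributes $p$, times a factor $S(t)$ for each nonempty side. By~\eqref{eq:V} and~\eqref{eq:bridge}, a nonempty side and its factor $S(t)$ together give at most $\beta^{(1-\delta)/2+o(1)}$. An empty side gives $1$. The total is at most $p\beta^{1-\delta+o(1)}=\beta^{-\delta+o(1)}$.
\end{proof}

Suppose that $P'$ has $h$ excursions. There are at most $Q^{h+1}$ ways to choose their ranges of indices and their end nodes on $P$, and these choices determine the part of $P'$ inside $P$. An end of $P'$ outside $P$ can be chosen in $O(\beta^\delta)$ ways. There are at most $\min(h,2)$ such ends, because $P'$ meets $P$. By Lemma~\ref{lem:exc}, the total of $w(P\cup P')/w(P)$ is at most
\[
\sum_{h\geq0}Q^{h+1}\,\beta^{\delta\min(h,2)}\bigl(\beta^{-\delta+o(1)}\bigr)^h=\beta^{o(1)}.
\]
Thus $\E X^2\leq(1+o(1))(\E X)^2+\beta^{o(1)}\E X$. By~\eqref{eq:EX} and Chebyshev's inequality, $X>0$ with probability $1-o(1)$. In that case
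\[
\dist(1,2)\leq(2\delta+2^J\alpha)\log_{b-1}\beta+2^J.
\]
As $\delta\to0$, $\gamma(2\delta+2^J\alpha)$ tends to $2^J(1-J\gamma/2)=f(\gamma)$. This completes the proof of Theorem~\ref{th:dist}.\qed

\subsection{Discussion}

\subsubsection{Small-world trade-off}

Suppose that Assumption~\ref{ass} holds and $d\to\infty$. Applying Theorem~\ref{th:dist} along subsequences shows that $\dist(1,2)=O(\log N)$ with high probability if and only if $p\leq N^{-c}$ for some $c>0$ and all large $N$.

The expected number of triangles per node is of order $p$, against $1/N$ in a random $b$-regular graph. So for $0<\gamma<1$, one gains a factor $N^{1-\gamma+o(1)}$ in clustering at the price of a factor $f(\gamma)$ in path length. For instance, $d=\sqrt N$ doubles the path length.

\subsubsection{Dimension}

The function $f$ depends neither on the dimension nor on the norm. In our range, the differences in path length between tori, such as those measured in~\cite{mpr} for $N=2000$, can therefore only be of lower order when $\gamma>0$. The leading term measures how sparse the acceptance graph is.

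\section{Conclusion}\label{sec:conclusion}

For geometric preferences with a fixed quota $b\geq3$, a growing acceptance degree and $p\leq(\log N)^{-A}$, we computed the limit of the typical distance on the logarithmic scale. The proof goes through a rigorous form of the mean-field formula that applies to subgraphs and at all scales.

Our results concern typical pairs, and give no upper bound on the diameter or the mean distance. They do not cover constant $p$, where the analogy with critical long-range percolation suggests polynomial distances. A proof would have to deal with rare regions in which the fluid limit fails.

\begin{thebibliography}{99}

\bibitem{ads} D.~Ahlberg, M.~Deijfen, and M.~Sfragara. Mean field stable matchings. arXiv:2406.04911, 2024.

\bibitem{baumler} J.~B\"aumler. Distances in $1/\|x-y\|^{2d}$ percolation models for all dimensions. \emph{Comm. Math. Phys.}, 404, 2023.

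\bibitem{biskup} M.~Biskup. On the scaling of the chemical distance in long-range percolation models. \emph{Ann. Probab.}, 32, 2004.

\bibitem{bk} M.~Biskup and A.~Krieger. Arithmetic oscillations of the chemical distance in long-range percolation on $\mathbb Z^d$. \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem{bl} M.~Biskup and J.~Lin. Sharp asymptotic for the chemical distance in long-range percolation. \emph{Random Structures Algorithms}, 55, 2019.

\bibitem{chatterjee} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields}, 138, 2007.

\bibitem{dhh} M.~Deijfen, O.~H\"aggstr\"om, and A.~E. Holroyd. Percolation in invariant Poisson graphs with i.i.d.\ degrees. arXiv:1002.1943, 2010.

\bibitem{dhp} M.~Deijfen, A.~E. Holroyd, and Y.~Peres. Stable Poisson graphs in one dimension. arXiv:1101.3716, 2011.

\bibitem{ds} J.~Ding and A.~Sly. Distances in critical long range percolation. arXiv:1303.3995, 2013.

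\bibitem{gai} A.-T. Gai, D.~Lebedev, F.~Mathieu, F.~de Montgolfier, J.~Reynier, and L.~Viennot. Acyclic preference systems in P2P networks. In \emph{Euro-Par}, 2007.

\bibitem{hmp} A.~E. Holroyd, J.~B. Martin, and Y.~Peres. Stable matchings in high dimensions via the Poisson-weighted infinite tree. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 56, 2020.

\bibitem{hpps} A.~E. Holroyd, R.~Pemantle, Y.~Peres, and O.~Schramm. Poisson matching. arXiv:0712.1867, 2007.

\bibitem{kleinberg} J.~Kleinberg. The small-world phenomenon: an algorithmic perspective. In \emph{STOC}, 2000.

\bibitem{mpr} F.~Mathieu, G.~Postelnicu, and J.~Reynier. The stable configuration in acyclic preference-based systems. INRIA Research Report 6628, arXiv:0809.0833, 2008.

\bibitem{trapman} P.~Trapman. The growth of the infinite long-range percolation cluster. \emph{Ann. Probab.}, 38, 2010.

\end{thebibliography}

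\appendix
\section{Proof of Theorem~\ref{th:product}}\label{app}

Let $\omega$ be the system formed by $N'$ of the nodes, where $N-\beta^{1/6}\leq N'\leq N$. The definitions of $d$ and $\tau$ are unchanged. A node $y$ makes an \emph{offer} to a point $x$ of the torus, at time $\tau(x,y)$, if it is open just before that time. Let $\Lambda(x,t)$ be $p$ times the number of offers made to $x$ up to time $t$, and let
\[
\Delta(t)=\sup_{x}\sup_{u\leq t}|\Lambda(x,u)-\lambda(u)|.
\]

\begin{prop}\label{prop:fluid}
With probability at least $1-\exp(-\beta^{1/5})$, we have $\Delta(d)\leq\beta^{-1/5}$.
\end{prop}

There are four steps. The first three prove Proposition~\ref{prop:fluid}:
\begin{itemize}
\item adding a few nodes hardly changes $\Lambda$;
\item the fluid-limit equation is stable under perturbations that depend on the position;
\item $\Lambda$ satisfies this equation up to a small error;
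\item the nodes of $F$ are added to the system formed by the other nodes.
\end{itemize}

\subsection{Adding nodes}\label{app:add}

Put $L=\lceil\beta^{1/4}\rceil$. Split $(0,d]$ into $O(\log N)$ windows $(t,t']$, on each of which $\lambda$ increases by at most $1/4$. The \emph{influence set} of a node in a window initially contains only that node. During the window, a node $z$ joins the set when an acceptable pair $\{y,z\}$ is examined with $y$ in the set and $z$ open. We say that $\omega$ is \emph{regular} if:
\begin{itemize}
\item[(R1)] whenever $\Delta(t)\leq1/8$, all influence sets have at most $L$ nodes up to time $t$;
\item[(R2)] $|\Lambda(x,t)-\Lambda(x',t')|\leq pL$ whenever $\|x-x'\|\leq N^{-6}$ and $|t-t'|\leq N^{-4}$.
\end{itemize}
We fix a product grid of $N^{O(1)}$ points $(x,t)$, with meshes at most $N^{-6}$ in space and $N^{-4}$ in time, that contains the times $0$ and $d$. We have $\Delta(0)\leq p$. Under (R2), $\Delta$ increases by at most $2pL$ between consecutive grid times.

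\begin{lemma}\label{lem:reg}
A system formed by any given subset of the nodes is regular with probability at least $1-e^{-L/7}$.
\end{lemma}

\begin{proof}
For (R1), fix a node and a window. A \emph{trial} is the examination of a pair $\{y,z\}$ with $y$ in the influence set and $z$ open and outside it. Given the positions and the past, it succeeds with probability $p$. Each trial is an offer to $y$, and while $\Delta\leq1/8$, a point receives at most $\beta/2$ offers in the window. So a violation requires $L$ successes among the first $L\beta/2$ trials. By Chernoff's bound, this has probability at most $e^{-L/6}$. There are $O(N\log N)$ influence sets.

For (R2), a node $y$ is counted in $\Lambda(x,t)$ if and only if $\tau(x,y)\leq\min(t,t_y)$, where $t_y\leq\infty$ is the time of its $b$th edge. Let $(x_0,t_0)$ be a grid point next to $(x,t)$. If $y$ is counted in only one of $\Lambda(x,t)$ and $\Lambda(x',t')$, then $\tau(x_0,y)$ is within $3N^{-4}$ of $t_0$, or of $\tau(y,z)$ for a mate $z$ of $y$.

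Degrees are at most $b$, so more than $L$ such nodes yield $\lceil cL\rceil$ disjoint singletons or ordered pairs with such a coincidence of times. For given disjoint singletons and pairs, the coincidences are independent, and each has probability at most $6N^{-4}$. The union bound gives $N^{O(1)}(6N^{-2})^{cL}$.
\end{proof}

\begin{lemma}\label{lem:add}
There is $\varepsilon=CpL\log N$ with the following property. Let $\omega$ be regular with $\Delta(t)\leq1/8$. Add $m$ nodes, with arbitrary acceptable pairs and arbitrary positions that create no ties. Then $\Lambda(x,u)$ changes by at most $m\varepsilon$ for all $x$ and all $u\leq t$, whether or not the offers of the new nodes are counted.
\end{lemma}

\begin{proof}
Run the two processes together. Call an old node \emph{perturbed} when its degrees in the two processes differ. As in the usual alternating-path argument, consider the sum of the absolute differences of these degrees.

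Examining a pair of old nodes does not increase this sum. Indeed, if the pair is mated in only one process, one of its nodes already has $b$ mates in the other, and the term of that node decreases by one. The edges at new nodes increase the sum by at most $bm$ in total. So at most $bm$ nodes are perturbed at any time.

In a given window, call \emph{sources} the nodes perturbed at its start and the old mates of the new nodes. Suppose that an unperturbed node $z$ becomes perturbed when an old pair $\{y,z\}$ is examined. Then this pair is acceptable, $z$ is open in both processes, and $y$ is perturbed. By induction, every perturbed node belongs to the influence set in $\omega$ of a source. By (R1), at most $2bmL$ nodes are perturbed during each window, up to time $t$. A node that is never perturbed makes the same offers in both processes.
\end{proof}

We will use this lemma as follows. The acceptability of a pair formed by a new node $i$ and an old node matters only if the old node makes an offer to $i$. So we can give each new node its own independent sequence of Bernoulli$(p)$ variables, and use them for the successive offers that it receives from old nodes. Lemma~\ref{lem:add} bounds the number of these offers above and below, whatever the values of the variables. Hence, given $\omega$ and the positions, \emph{the number of acceptable offers to $i$ up to a given time lies between two fixed partial sums of its own sequence}. For these sums we use
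\begin{equation}\label{eq:bin}
\prob(\mathrm{Bin}(H,p)<k)=(1+O(p\log N))\,\Phi_k(pH),
\end{equation}
which holds for $1\leq k\leq b+1$ and $pH=O(\log N)$.

\subsection{Stability of the fluid limit}

Define
\[
B(x,t)=d\int_{\tau(x,y)\leq t}\Phi\bigl(\Lambda(y,\tau(x,y))\bigr)\dd y,\qquad Y=\Lambda-B.
\]
If $\Lambda(x,t)$ were equal to $\lambda(t)$, then $Y$ would vanish. We need a converse. Gr\"onwall's lemma would lose a power of $d$, which is too much, so we use the cancellations in the linearized equation.

\begin{lemma}\label{lem:stable}
There is $C_0=C_0(n)$ such that, whenever $\Delta(T)\leq1$,
\[
\Delta(T)\leq(\log N)^{C_0}\Bigl(\sup_{x,\,t\leq T}|Y(x,t)|+\Delta(T)^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $e_t=\Lambda(\cdot,t)-\lambda(t)$ and $a(u)=-\Phi'(\lambda(u))$. The function $a$ is unimodal, and $0\leq a(u)\leq C/(1+u)$. Let $\sigma_u$ be the law of a uniform point $y$ given $\tau(0,y)=u$. Taylor's formula gives, for $t\leq T$,
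\[
e_t=R_t-\int_0^ta(u)\,\sigma_u*e_u\dd u,\qquad\|R_t\|_\infty\leq\sup_{x,\,u\leq T}|Y(x,u)|+C\Delta(T)^2\log N.
\]
Convolutions commute, so iterating this equation gives
\[
e_t=R_t-\int_0^ta(u)\,\exp(-g_{u,t})*\sigma_u*R_u\dd u.
\]
Here $\exp$ is the convolution exponential, and $g_{u,t}(y)=d\,a(\tau(0,y))\,1_{u<\tau(0,y)\leq t}$. As $\int_0^da=O(\log N)$, it suffices to bound the total variation norm of $\exp(-g_{u,t})$ by $C(\log N)^{1+n/2}$.

Split $g_{u,t}$ into $O(\log N)$ pieces $g_j$, according to $2^j\leq1+\tau(0,y)<2^{j+1}$. Put $r_j=(2^j/d)^{1/n}$. Each $g_j$ is even, nonnegative, bounded by $Cr_j^{-n}$, and supported in a ball of radius $Cr_j$. So its Fourier coefficient $\hat g_j(\xi)$, $\xi\in\mathbb Z^n$, is real, and it is nonnegative if $r_j|\xi|\leq c$.

For $\xi\neq0$, translation by $\xi/(2|\xi|^2)$ changes the sign of the character $\xi$. Hence the indicator of a ball of radius $r$ has Fourier coefficient at most $Cr^{n-1}/|\xi|$ in absolute value. By unimodality, each superlevel set of $g_j$ is a difference of two balls. This gives $|\hat g_j(\xi)|\leq C/(r_j|\xi|)$. Summing a geometric series, we find that $\sum_{i<j}\hat g_i(\xi)\geq-C$ for all $j$ and $\xi$. Therefore the measures $\nu_j=\exp(-\sum_{i<j}g_i)$ have uniformly bounded Fourier coefficients.

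By Parseval's identity, $\|\nu_j*g_j\|_2\leq C\|g_j\|_2\leq Cr_j^{-n/2}$. Next, the norm $\int e^{\|y\|/r_j}|\nu|(\mathrm dy)$ is submultiplicative under convolution, and it is at most $C$ for each $g_i$ with $i\leq j$. So it is at most $e^{C(j+1)}$ for $\nu_j*g_j$. It follows that $|\nu_j*g_j|$ has integral at most $1$ outside a ball of radius $C(j+1)r_j$. Using Cauchy--Schwarz inside this ball, we get
\[
\|\nu_j*g_j\|_1\leq C(j+1)^{n/2}.
\]
Finally, $\nu_{j+1}-\nu_j$ is the convolution of $\nu_j*g_j$ with a measure of norm at most $e^{\|g_j\|_1}\leq C$. Summing over $j$ gives the required bound.
\end{proof}

\subsection{Concentration}

Let $\eta=\frac12(\log N)^{-C_0}$. Fix a grid point $(x,t)$, and write $Y$ and $B$ for the values at this point. Let $\chi=\psi(\Delta(t))$, where $\psi$ equals $1$ on $[0,\eta]$, equals $0$ on $[2\eta,\infty)$, and is linear in between. Put $Z=\chi Y$. Both $|Z|$ and $\chi B$ are always at most $Q$.

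We bound the moments of $Z$ by removing one node, in the spirit of Chatterjee's method~\cite{chatterjee}. Let $k=\lfloor L/\log^2N\rfloor$ and $G=\chi Z^{2k-1}$. Let $I$ be the indicator that the last node makes an offer to $x$ by time $t$. By symmetry between the nodes,
\begin{equation}\label{eq:stein}
\E Z^{2k}=\E[GY]=\E[G\,(pN'I-B)].
\end{equation}
Let $\tilde\omega$ be the system without the last node. A tilde marks the quantities computed in $\tilde\omega$. We split the last expectation into three cases.

\emph{$\tilde\omega$ is not regular.} By Lemma~\ref{lem:reg}, this case contributes at most $NQ^{2k}e^{-L/7}\leq N^{-2k}$.

\emph{$\tilde\omega$ is regular and $\tilde\Delta(t)>3\eta$.} By (R2), there is a grid time $u\leq t$ with $3\eta<\tilde\Delta(u)\leq4\eta$. Lemma~\ref{lem:add} gives $\Delta(u)>2\eta$, so $G=0$.

\emph{$\tilde\omega$ is regular and $\tilde\Delta(t)\leq3\eta$.} By Lemma~\ref{lem:add}, each of $B,\chi,Z$ differs from its counterpart in $\tilde\omega$ by at most $Q\varepsilon$. Also $B,\tilde B\leq Q$, and
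\[
|G-\tilde G|\leq kQ\varepsilon\,(|\tilde Z|+Q\varepsilon)^{2k-2},\qquad|\tilde G|\leq Q|\tilde Z|^{2k-2}.
\]
If the last node is at $y$, it is open just before time $\tau(x,y)$ exactly when it has received fewer than $b$ acceptable offers. The comparison with partial sums in~\S\ref{app:add}, integrated over $y$, gives
\[
\E[pN'I\mid\tilde\omega]=\tilde B+O(Q\varepsilon).
\]
Now write
\[
G\,(pN'I-B)=(G-\tilde G)(pN'I-B)+\tilde G\,(pN'I-\tilde B)+\tilde G\,(\tilde B-B).
\]
Given $\tilde\omega$, each term has expectation at most $kQ\varepsilon(|\tilde Z|+Q\varepsilon)^{2k-2}$.

Since $|\tilde Z|\leq|Z|+Q\varepsilon$ in the third case, \eqref{eq:stein} shows that $z=(\E Z^{2k})^{1/2k}$ satisfies
\[
z^{2k}\leq kQ\varepsilon\,(z+Q\varepsilon)^{2k-2}+N^{-2k}.
\]
Either $z\leq kQ\varepsilon$, or $(z+Q\varepsilon)^{2k-2}\leq e^2z^{2k-2}$. As $k\varepsilon\leq Q\beta^{-1/2}$, both alternatives give $z\leq Q\beta^{-1/4}$. By Markov's inequality, $|Z|\leq ez$ with probability at least $1-e^{-2k}$.

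So, outside an event of probability $N^{O(1)}e^{-2k}+e^{-L/7}\leq\exp(-\beta^{1/5})$, the system $\omega$ is regular and $|Z|\leq Q\beta^{-1/4}$ at every grid point. Assume that this holds, and let $T$ be a grid time with $\Delta(T)\leq\eta$. Then $|Y|\leq Q\beta^{-1/4}$ at all grid points up to time $T$.

This bound extends to all $x$ and all $t\leq T$ by (R2). Indeed, moving to a neighboring grid point changes $\Lambda$ by at most $pL$, multiplies the integrand of $B$ by $e^{O(pL)}$, and changes its domain by a set of volume $O(N^{-4}/d)$.

Lemma~\ref{lem:stable} and the choice of $\eta$ now give $\Delta(T)\leq Q\beta^{-1/4}\leq\beta^{-1/5}$. At the next grid time, $\Delta$ is thus at most $\beta^{-1/5}+2pL\leq\eta$. Induction along the grid proves Proposition~\ref{prop:fluid}.\qed

\subsection{Product formula}

Let $F$ have $m\leq\beta^{1/6}$ nodes and degrees at most $b$. Let $\omega$ be the system formed by the other nodes. The probability that $\omega$ is irregular or has $\Delta(d)>\beta^{-1/5}$ is at most $2\exp(-\beta^{1/5})$. This is negligible compared with $W(F)\geq N^{-Cm}$, so we fix an $\omega$ for which neither happens.

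If $i$ is an unsealed node of $F$, let $t_i$ be the time of its last edge in $F$ (zero if there is none), and let $k_i=b+1-\deg_F(i)$. If $i$ is sealed, let $t_i$ be its sealing time and let $k_i=1$. Let $M_i$ be the number of acceptable offers that $i$ receives from the nodes of $\omega$ up to time $t_i$, in the full system. A node accepts every acceptable offer while it is open. Therefore:
\begin{itemize}
\item the event of the theorem implies that the edges of $F$ are acceptable and that $M_i<k_i$ for all $i$;
\item conversely, the event holds if $M_i<k_i$ for all $i$ and the acceptable pairs among the nodes of $F$ are exactly the edges of $F$.
\end{itemize}
The two conditions on the pairs inside $F$ have probabilities $p^{|F|}$ and $p^{|F|}(1-O(pm^2))$.

Condition on these pairs. By Lemma~\ref{lem:add}, and because $m\varepsilon\leq\beta^{-1/5}$, the number of offers that $i$ receives from $\omega$ up to time $t_i$ is within $2\beta^{4/5}$ of $\beta\lambda(t_i)$. So $M_i$ lies between two partial sums of the sequence of $i$, and these sequences are independent. By~\eqref{eq:bin} and $|\Phi_k'|\leq\Phi_k$,
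\[
\prob(M_i<k_i\text{ for all }i)=e^{O(m\beta^{-1/5})}\prod_i\Phi_{k_i}(\lambda(t_i)).
\]
Both $m\beta^{-1/5}$ and $pm^2$ tend to $0$, uniformly for $m\leq\beta^{1/6}$. Theorem~\ref{th:product} follows.\qed

\end{document}
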